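# The Possibility of Accelerating Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting a weak learner with advantage $\gamma$ takes $\Omega(\gamma^{-2})$ sequential training runs when the learner is a black box, even with massive parallelism. We show that this barrier disappears for every weak learner that reads its data through statistical queries. By choosing the weights on the training data while the learner is running, we obtain error arbitrarily close to $\frac12(1-2\gamma)^p$ after $p$ rounds. This is a quadratic saving in rounds. It needs only polynomially many samples and parallel runs, and no assumption on the concept class or hypothesis set. We also prove that $\frac12(1-2\gamma)^p$ is the exact optimum, for all $\gamma$ and $p$.

## 1 Introduction

Boosting turns a learner that is slightly better than guessing into a highly accurate one. AdaBoost [12] repeatedly reweighs the training data and retrains. After $p$ rounds with advantage $\gamma$, its training error is at most $e^{-2\gamma^2p}$. Each round must wait for the previous one, which is a serious obstacle when training is expensive.

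Karbasi and Larsen [16] asked whether parallel training can shorten this chain. They proved that, short of exponentially many runs, the error after $p$ rounds is at least $e^{-O(\gamma p)}$. They left open whether $\gamma^{-1}$ or $\gamma^{-2}$ rounds are needed. Lyu, Wu and Yang [19] and da Cunha, Høgsgaard and Larsen [7] showed that the answer is $\gamma^{-2}$, in agreement with Freund's bound for sequential boosting [11].

In all of these results, the booster hands over a distribution and waits for a hypothesis. Many actual learners offer a richer interface. A tree learner asks for histograms, and gradient descent asks for average gradients. A booster that runs such a learner sees these requests and supplies the replies. We show that this suffices to bring the number of rounds down to $\gamma^{-1}$.

**Statistical Weak Learners.** Let $c:\mathcal X\to\{-1,1\}$ be an unknown concept, and write $\mathcal L_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. We use Kearns' statistical query model [17]. A *statistic* is a function $\phi:\mathcal X\times\{-1,1\}\to[-1,1]$. An answer $a$ to $\phi$ is *$\tau$-valid for $\mathcal D$* if
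$$|a-\mathbb E_{x\sim\mathcal D}[\phi(x,c(x))]|\le\tau .$$

A *$(q,\tau)$-statistical $\gamma$-weak learner* for $c$ is a procedure $\mathcal W$ that tosses boundedly many coins, adaptively asks for at most $q$ statistics, and returns a hypothesis $h:\mathcal X\to\{-1,1\}$. For every $\mathcal D$ and every strategy giving $\tau$-valid answers for $\mathcal D$, it must satisfy $\mathcal L_{\mathcal D}(h)\le1/2-\gamma$ with probability at least $1/2$. On other answers its output may be arbitrary.

Most standard training algorithms can be written in terms of such averages [6]. Mini-batch gradient descent on a neural network also fits the model when the batches are large relative to the gradient precision [1].

**Parallel Weak to Strong Learning.** A booster receives a labelled training set $S\sim\mathcal D^m$. Following [16], it has *parallel complexity* $(p,t)$ if it works in $p$ rounds and runs at most $t$ independent copies of $\mathcal W$ in each. The hypotheses of a round are handed over only when all its copies have received all their answers. As in [16], computation outside $\mathcal W$ is not counted.

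Our one change to the model is that the booster sees the statistics, may evaluate them, and supplies the answers. Our main result is the following.

**Theorem 1.** *Let $0<\gamma<1/2$, let $0<\tau,\varepsilon,\delta<1$ and let $p,q\ge1$. There is a booster with parallel complexity $(p,t)$ using $m$ samples, where $m,t\le\mathrm{poly}(p,q,1/\tau,1/\varepsilon,\ln(1/\delta))$, with the following guarantee. For every concept $c$, distribution $\mathcal D$ and $(q,\tau)$-statistical $\gamma$-weak learner $\mathcal W$ for $c$, its output $f$ satisfies*
$$\mathcal L_{\mathcal D}(f)\le\tfrac12(1-2\gamma)^p+\varepsilon$$
*with probability at least $1-\delta$. If $\mathcal W$ is deterministic, one may take $t=1$.*

Thus $\lceil\ln(1/\varepsilon)/(2\gamma)\rceil$ rounds suffice for error $\varepsilon$. For $\gamma=0.01$ and one percent error, the theorem needs about 200 rounds, whereas the AdaBoost bound needs about 23,000. The parameters $q$ and $\tau$ have no effect on the number of rounds, and no VC-dimension appears anywhere. For deterministic learners, even the *total* number of runs is quadratically below Freund's bound.

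The algorithm is still a reweighing algorithm. At the end of each round, all its answers are valid for a single distribution over the correctly labelled training set. It simply does not choose that distribution in advance.

**A Polynomial Time Algorithm.** The booster of Theorem 1 searches for halfspaces that cut off many points. This takes polynomial time with an NP oracle, but we do not know how to do it efficiently. A simpler booster solves one linear program per round.

**Theorem 2.** *If $2\gamma$ is replaced by $\min\{2\gamma,\tau\}$ in the error bound, then Theorem 1 holds for a booster that runs in polynomial time, given oracles that evaluate the statistics and hypotheses.*

When the tolerance $\tau$ is proportional to $\gamma$, the quadratic saving is therefore achieved efficiently. There is some saving whenever $\tau\gg\gamma^2$.

**A Matching Lower Bound.** The error in Theorem 1 cannot be improved.

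**Theorem 3.** *Let $0<\gamma<1/2$ and $0<\varepsilon<1$. For every booster with parallel complexity $(p,t)$ using $m$ samples, there are a concept $c$, a distribution $\mathcal D$ and a deterministic $(q,\tau)$-statistical $\gamma$-weak learner for $c$, such that the output $f$ satisfies*
$$\mathbb E[\mathcal L_{\mathcal D}(f)]\ge\tfrac12(1-2\gamma)^p-\varepsilon,\qquad\text{where}\qquad q,\ \frac1\tau\le\left(\frac{p\ln(mt+2)}{\varepsilon\gamma(1-2\gamma)}\right)^{a}.$$
*The exponent $a$ depends only on $\gamma,p,\varepsilon$. It is a universal constant when $\gamma\le1/20$ and $p\gamma^3\le\varepsilon/100$.*

The weak learner here has complexity polylogarithmic in $m$ and $t$. Beating Theorem 1 thus requires a number of samples or parallel runs that is exponential in a power of that complexity.

**Previous Work.** The black-box lower bounds are due to [11, 18, 16, 19, 7]. In particular, [7] nearly settles the black-box trade-off at $p\ln t\approx d\gamma^{-2}\ln m$ for hypothesis sets of VC-dimension $d$. Aslam and Decatur [3] boosted statistical weak learners, using order $\gamma^{-2}$ runs.

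Two earlier results get around Freund's bound by restricting what is learned. Alon, Gonen, Hazan and Moran [2] use $\tilde O(1/\gamma)$ runs for a fixed hypothesis set of bounded VC-dimension, with a sample complexity whose exponent depends on that set. Prairie and Tan [20] use $O(\ln(1/\varepsilon))$ runs for concept classes closed under small XORs. We restrict only how the learner reads its data.

Several of our ingredients are known:

- Answering statistical queries as if the labels were random is the classic lower bound technique of [4, 5].
- Feldman [10] and Daniely and Feldman [8] derive large-margin representations from the queries of correlational and of label-non-adaptive learners, respectively. Theorem 2 is closest to this line of work.
- It is well known that rules which never err can be combined by greedy covering at rate $1/\gamma$ [21, 15].
- Our deletion loop resembles the filters used in robust estimation [9] and in learning under covariate shift [14].
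- Our lower bound adapts the adversary of [16], which reveals about a $2\gamma$ fraction of the remaining labels per round.

The new step in Theorem 1 is to exchange wrong labels for correct ones during a run, without invalidating earlier answers. The new step in Theorem 3 is to make the adversary work from few statistics, against a booster that may lie about them.

## 2 Boosting in $\gamma^{-1}$ Rounds

This section proves Theorems 1 and 2. We first give the setup and the intuition, and then the algorithm and its analysis.

**Basic Setup.** Let $\kappa=\min\{\tau/3,\varepsilon/(2p)\}$ and $Q=t(q+1)$. The booster maintains the multiset $R\subseteq S$ of *unsettled* training points. Initially $R=S$, and we stop early if $R$ becomes empty.

Consider one round. List the statistics asked by the $t$ copies in order of arrival, padding with zero functions if necessary. Then append the statistic $(x,y)\mapsto yh(x)$ for each returned hypothesis $h$. This gives a sequence $\phi_1,\dots,\phi_Q$.

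Let $\mu$ be the uniform distribution on the *pairs* $R\times\{-1,1\}$, and let $\mu_B$ be its unnormalized restriction to a set $B$. A pair $(x,y)$ is *true* if $y=c(x)$. For a measure $\nu$ on pairs, write $\nu(\phi)=\sum_z\nu(z)\phi(z)$.

A *rule* over $\phi_1,\dots,\phi_i$ is an inequality
$$\sum_{j\le i}\lambda_j\phi_j(z)\le\theta$$
that holds for all true pairs $z$. It *refutes* the pairs that violate it. If a rule refutes $(x,y)$ for some $x\in R$, then $c(x)=-y$. In each round the booster records some rules. At the end of the round it removes from $R$ every point having a pair refuted by one of them.

On an input $x$, the final classifier $f$ finds the first recorded rule that refutes a pair $(x,y)$ and outputs $-y$. If that rule refutes both pairs, it outputs $1$. If no rule applies, it outputs the majority label of the final set $R$.

A rule never refutes the true pair of a point that is unsettled when the rule is recorded. Hence $f$ is correct on all settled training points, and its training error is at most $|R|/(2m)$.

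**Handling Randomness.** Our distributions will depend on the coins of $\mathcal W$, so we need a guarantee for all distributions at once. Call a round *good* if the following holds. For every distribution $\mathcal D'$ on $S$ for which all answers of the round are $(\tau-\kappa)$-valid, some hypothesis $h$ of the round has
$$\mathbb E_{x\sim\mathcal D'}[c(x)h(x)]\ge2\gamma-\kappa .$$

With a deterministic $\mathcal W$, every round is good already for $t=1$. In general we take the smallest $t$ such that
$$t\ge n_0\lg m+\lg(2p/\delta),\qquad\text{where } n_0=\lceil2\kappa^{-2}\ln(4Q)\rceil. \tag{1}$$
Since $n_0$ is logarithmic in $t$, this $t$ is polynomial in $1/\kappa$ and $\ln(pqm/\delta)$.

**Lemma 1.** *However the booster chooses its answers, all rounds are good with probability at least $1-\delta/2$.*

**Intuition.** Suppose we answer every statistic by its mean under $\mu$, as if the labels were coin flips. No hypothesis has any advantage under $\mu$. So no distribution on true pairs can resemble $\mu$ on $\phi_1,\dots,\phi_Q$, and a separating hyperplane gives a rule that refutes some pairs. This is the algorithm of Theorem 2.

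Its progress may be only about $\tau$. The learner could check the labels on a set of mass about $\tau$, notice that they are wrong, and give up.

To prevent this, we inspect each statistic before answering it. If it lets us refute some pairs, we delete them and move their mass to true pairs. The key point is that the deleted pairs could not be refuted a moment earlier. By duality, they look like a mixture of true pairs on all earlier statistics, so the exchange preserves our earlier answers.

The learner thus never sees an inconsistency, and it must return a hypothesis with correlation $2\gamma$. We started from correlation zero, and moving mass $b$ adds at most $2b$. So we must have refuted mass $\gamma$, which settles a $2\gamma$ fraction of the points.

**Algorithm.** Each round proceeds as follows.

> **Algorithm 1: Lazy Reweighing**
>
> Set $A\leftarrow R\times\{-1,1\}$. For $i=1,\dots,Q$:
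>
> 1. Receive $\phi_i$ and set $B_i\leftarrow\emptyset$.
> 2. While some rule over $\phi_1,\dots,\phi_i$ refutes a subset of $A$ of $\mu$-mass greater than $\kappa/(2Q)$, record the rule and move the pairs it refutes from $A$ to $B_i$.
> 3. Among the measures on true pairs with total mass $\mu(B_i)$, let $\nu_i$ minimize $\max_{j<i}|\nu_i(\phi_j)-\mu_{B_i}(\phi_j)|$. For $i=1$, any such measure will do.
> 4. Set $\sigma_i\leftarrow\mu_A+\nu_1+\dots+\nu_i$.
> 5. If a copy of $\mathcal W$ asked for $\phi_i$, answer $\sigma_i(\phi_i)$, rounded towards zero to a multiple of $\kappa$.

Every $\sigma_i$ is a probability distribution, and at most $2Q/\kappa$ rules are recorded per round.

**Formal Proof.** Two lemmas capture progress and generalization.

**Lemma 2.** *In a good round, Algorithm 1 settles at least a $2\gamma-2\kappa$ fraction of $R$.*

**Lemma 3.** *Suppose that all answers are multiples of $\kappa$ in $[-1,1]$, and that at most $2Q/\kappa$ rules are recorded per round. For a suitable $m\le\mathrm{poly}(p,q,1/\tau,1/\varepsilon,\ln(1/\delta))$, with probability at least $1-\delta/2$, the error $\mathcal L_{\mathcal D}(f)$ exceeds the training error by at most $\varepsilon/2$.*

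We first derive Theorem 1. If all rounds are good, then by Lemma 2 the training error is at most
$$\tfrac12\min\{1,\,1-2\gamma+2\kappa\}^p\le\tfrac12(1-2\gamma)^p+p\kappa\le\tfrac12(1-2\gamma)^p+\varepsilon/2. \tag{2}$$
Lemmas 1 and 3 and a union bound now give the theorem.

It remains to prove the three lemmas. We begin with the duality statement behind the exchange.

**Lemma 4.** *Let $B$ be a set of pairs, and let*
$$\Delta=\min_\nu\max_{j\le i}|\mu_B(\phi_j)-\nu(\phi_j)|,$$
*where $\nu$ ranges over the measures on true pairs with total mass $\mu(B)$. Then some rule over $\phi_1,\dots,\phi_i$ refutes a subset of $B$ of mass at least $\Delta/2$. Such a rule can be found by linear programming.*

*Proof.* Write $\phi_\lambda=\sum_{j\le i}\lambda_j\phi_j$, and let $\theta_\lambda$ be the maximum of $\phi_\lambda$ over the true pairs. The minimax theorem gives
$$\Delta=\max_{\|\lambda\|_1\le1}\min_\nu\big(\mu_B(\phi_\lambda)-\nu(\phi_\lambda)\big)=\max_{\|\lambda\|_1\le1}\ \sum_{z\in B}\mu(z)\big(\phi_\lambda(z)-\theta_\lambda\big).$$
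The last maximization is a linear program. For an optimal $\lambda$, the inequality $\phi_\lambda\le\theta_\lambda$ is a rule. A pair $z$ contributes at most $2\mu(z)$ to the sum if it is refuted, and at most $0$ otherwise. ∎

*Proof of Lemma 2.* Let $A_i$ be the set $A$ after iteration $i$. For the analysis, set $B_{Q+1}=A_Q$, choose $\nu_{Q+1}$ as in step 3, and let
$$\sigma_{Q+1}=\nu_1+\dots+\nu_{Q+1}.$$
This is a probability distribution on true pairs, so it defines a distribution $\mathcal D'$ on $R$.

Fix $2\le i\le Q+1$. The loop of iteration $i-1$ has terminated and $B_i\subseteq A_{i-1}$. Hence no rule over $\phi_1,\dots,\phi_{i-1}$ refutes mass greater than $\kappa/(2Q)$ in $B_i$. Since $\sigma_i-\sigma_{i-1}=\nu_i-\mu_{B_i}$, Lemma 4 gives
$$|\sigma_i(\phi_j)-\sigma_{i-1}(\phi_j)|\le\kappa/Q\qquad\text{for all }j<i .$$
Summing over $i>j$ yields
$$|\sigma_{Q+1}(\phi_j)-\sigma_j(\phi_j)|\le\kappa\qquad\text{for all }j\le Q. \tag{3}$$

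After rounding, all answers are therefore $2\kappa$-valid for $\mathcal D'$, and $2\kappa\le\tau-\kappa$. As the round is good, some hypothesis $h$, with statistic $\phi_j(x,y)=yh(x)$, has $\sigma_{Q+1}(\phi_j)\ge2\gamma-\kappa$.

Let $b=1-\mu(A_Q)$ be the deleted mass. The two labels are equally likely under $\mu$, so $\mu(\phi_j)=0$. By (3),
$$2\gamma-2\kappa\le\sigma_j(\phi_j)=\sum_{i\le j}\big(\nu_i(\phi_j)-\mu_{B_i}(\phi_j)\big)\le2b .$$
Each pair has mass $1/(2|R|)$, and each point has at most one refuted pair. So at least a $2b$ fraction of $R$ is settled. ∎

*Proof of Lemma 1.* Condition on $S$ and on all earlier rounds. First fix a distribution $\mathcal D''$, and say that a copy *fails* if all its answers are $\tau$-valid for $\mathcal D''$ but its hypothesis has error above $1/2-\gamma$ under $\mathcal D''$. We claim that all $t$ copies fail with probability at most $2^{-t}$. The argument is the usual one for parallel repetition of interactive proofs [13].

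For a partial transcript $T$ of one copy, let $V(T)$ be the supremum, over all ways of continuing to answer, of the conditional probability of failure. Then $V(\emptyset)\le1/2$ by the definition of $\mathcal W$.

Given everything the booster has seen, the coins of the copies are independent, and each copy's coins are conditioned only on its own transcript. Thus, whichever copy is advanced next and whichever answer it receives, its value $V$ does not increase in expectation. The other values stay unchanged. So the product of the $t$ values is a supermartingale. It starts at no more than $2^{-t}$ and ends as the indicator that all copies fail. This proves the claim.

Now take a union bound over the at most $m^{n_0}$ uniform distributions on multisets of $n_0$ training points. By (1), with probability at least $1-\delta/(2p)$, none of them makes all copies fail.

Assume this, and let $\mathcal D'$ be as in the definition of a good round. By Hoeffding's inequality, $n_0$ samples from $\mathcal D'$ estimate all $Q$ statistics to within $\kappa$ with probability at least $1-2Qe^{-n_0\kappa^2/2}>0$. Let $\mathcal D''$ be uniform on such a sample. All answers are $\tau$-valid for $\mathcal D''$, so some hypothesis has correlation at least $2\gamma$ with $c$ under $\mathcal D''$. Its correlation under $\mathcal D'$ is at least $2\gamma-\kappa$. A union bound over the $p$ rounds finishes the proof. ∎

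**Generalization Performance.** We use the Vapnik–Chervonenkis inequality [22]. If a fixed class induces at most $\Gamma$ labellings on any $2m$ points, then with probability $1-\delta/2$, all its members have true and training errors within $O(\sqrt{\ln(2\Gamma/\delta)/m})$ of each other.

*Proof of Lemma 3.* Fix the coins of all copies in all rounds. These are independent of $S$. The at most $pQ$ statistics are then determined by the answers, for which there are at most $(3/\kappa)^{pQ}$ possibilities.

Given the statistics, each rule is a halfspace in $\mathbb R^{pQ}$. By Sauer's lemma, it has at most $(4m+1)^{pQ+1}$ possible behaviours on the $4m$ pairs formed from $2m$ points. The classifier $f$ consists of at most $2pQ/\kappa$ rules and a default label. It therefore belongs to a class that is independent of $S$ and has
$$\ln\Gamma=O(p^2Q^2\kappa^{-1}\ln m).$$
By (1), $Q$ is only polylogarithmic in $m$. Hence a polynomial $m$ makes the deviation at most $\varepsilon/2$. ∎

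**The Polynomial Time Variant.**

*Proof of Theorem 2.* Let $\tau'=\min\{2\gamma,\tau\}$. In each round, answer every statistic $\phi$ with $\mu(\phi)$, rounded as in step 5. At the end of the round, apply Lemma 4 to the set of all pairs and all $Q$ statistics, and record the resulting rule. This takes polynomial time.

We claim that $\Delta\ge\tau'-2\kappa$ in a good round. Otherwise, consider the minimizing $\nu$ as a distribution on $R$. All answers are $(\tau-\kappa)$-valid for it. Moreover, every hypothesis has correlation at most $\Delta<2\gamma-\kappa$ under it, since its statistic has mean zero under $\mu$. This contradicts goodness.

The rule thus refutes mass at least $(\tau'-2\kappa)/2$, and so settles at least a $\tau'-2\kappa$ fraction of $R$. Now apply (2) with $\tau'$ in place of $2\gamma$, together with Lemmas 1 and 3. ∎

## 3 Impossibility of Further Acceleration

This section proves Theorem 3.

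**Intuition.** As in [16], the concept is uniformly random, and the weak learner holds secret sets $B_1,\dots,B_p$, here of density about $2\gamma$. It reveals $c$ on the first set that has enough mass.

It cannot simply ask for the masses of these sets. A booster could then declare $B_1,\dots,B_{j-1}$ empty in copy $j$ and collect all $p$ hypotheses in one round. We therefore build each $B_j$ as a secret union of small public sets and ask only about the public sets. A well-spread distribution behaves typically on all but a few public sets, so the learner can reject answers that claim otherwise. To skip $B_j$, the booster must then guess many of its components. Points of large mass are handled separately, by hashing.

**Basic Setup.** Let
$$\kappa=\min\left\{\frac{\varepsilon}{8p},\ \frac{\gamma}{10},\ \frac{1-2\gamma}{20}\right\},\qquad\beta=2\gamma+10\kappa,\qquad\alpha=\ln\frac1{1-\beta}.$$
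Let $k$ be the smallest positive even integer with $\alpha^{k+1}/(k+1)!\le\kappa$. If $\gamma\le1/20$ and $p\gamma^3\le\varepsilon/100$, then $\alpha\le4\gamma$, and hence $k=2$. Define, in order,
$$n=\lceil m/\kappa\rceil,\quad w_1=\lceil\lg(pt/\kappa)\rceil,\quad w_0=\lceil w_1/\kappa\rceil,\quad w=w_0+w_1,\quad\rho=1-e^{-\alpha/w_0},$$
$$\eta=\frac{\kappa}{5(w+1)^k},\quad K=\lceil\eta^{-2}\ln((n+1)/\kappa)\rceil,\quad N=4wkK+2pw,$$
$$s=\lceil\eta^{-2}\ln(2(N+1)^k)\rceil,\quad G=\lceil8s/\kappa\rceil,\quad\tau=\frac{\kappa}{2G}.$$
These choices give $(1-\rho)^{w_0}=1-\beta$, $w_0\rho\le\alpha$ and $\tau\le\min\{\eta,1/(8s)\}$.

The domain is $\mathcal X=[n]$, the distribution $\mathcal D$ is uniform, and $c$ is a uniformly random concept.

Fix maps $\pi_1,\dots,\pi_J:\mathcal X\to[G]$, with $J=O(G\ln n)$, such that any two distinct points collide under at most a $2/G$ fraction of the maps. Such maps exist by a Chernoff bound for random maps and a union bound over pairs of points.

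Draw public sets $F_1,\dots,F_N\subseteq\mathcal X$ by including each point in each set independently with probability $\rho$. Write $F_T=\bigcap_{i\in T}F_i$, with $F_\emptyset=\mathcal X$. Call the sets *generic* if the following holds. For every measure $\nu$ on $\mathcal X$ with total mass at most $1$ and all point masses at most $1/s$, there is an $E\subseteq[N]$ with $|E|\le kK$ such that
$$|\nu(F_T)-\nu(\mathcal X)\rho^{|T|}|\le\eta\qquad\text{for all }T\subseteq[N]\setminus E\text{ with }|T|\le k. \tag{4}$$
Appendix A shows that the sets are generic with probability at least $1-\kappa$.

Finally, draw uniformly random disjoint sets $I_1,\dots,I_p\subseteq[N]$ of size $w$, and let $B_j=\bigcup_{i\in I_j}F_i$.

**Hard Weak Learner.** The learner $\mathcal W$ has three steps.

1. For every map $\pi_l$, bucket $u\in[G]$ and label $y'$, ask for the probability of $\{\pi_l(x)=u,\ y=y'\}$. Call a bucket *heavy* if its two answers sum to more than $1/(2s)$. Choose the map that minimizes the sum, over its heavy buckets, of the smaller answer. Let $\Lambda$ be the union of its other buckets, and let $b$ be the label with the larger total answer on those buckets.

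2. For every $T\subseteq[N]$ with $|T|\le k$, ask for the probability of $\{x\in\Lambda\cap F_T,\ y=-b\}$, and call the answer $a_T$. Find an $E$ with $|E|\le kK$ such that $|a_T-a_\emptyset\rho^{|T|}|\le3\eta$ for all these $T$ that are disjoint from $E$. If there is no such $E$, return a constant hypothesis.

3. Find the first $j$ with $|I_j\cap E|\le w_1$. If there is none, return $c$. Otherwise return the hypothesis $g_j$ that predicts the label with the larger answer on each heavy bucket, equals $c$ on $\Lambda\cap B_j$, and equals $b$ on $\Lambda\setminus B_j$.

Ties, and the choice of $E$, are resolved by fixed orders. The number of statistics is at most $2JG+(N+1)^k$. Both this number and $1/\tau$ are at most $(\kappa^{-1}\ln(mt+2))^{O(k^2)}$, as the theorem requires.

**Formal Proof.** We need to show that $\mathcal W$ is valid and that it reveals little.

**Lemma 5.** *If the public sets are generic, then $\mathcal W$ is a statistical $\gamma$-weak learner for $c$ with tolerance $\tau$.*

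**Lemma 6.** *Averaged over the random construction, the booster has expected error at least $\frac12(1-2\gamma)^p-7p\kappa$.*

Discarding the non-generic outcomes lowers the expectation in Lemma 6 by at most $\kappa$. Since $8p\kappa\le\varepsilon$, some generic outcome of the construction gives expected error at least $\frac12(1-2\gamma)^p-\varepsilon$. Together with Lemma 5, this proves Theorem 3.

*Proof of Lemma 5.* Let all answers be $\tau$-valid for a distribution $\mathcal D'$. We bound the error on the heavy buckets and on $\Lambda$ separately.

*Heavy buckets.* For a given map, let $d_u^+$ and $d_u^-$ be the masses of the positive and negative points in bucket $u$. By the collision property, some map has $\sum_ud_u^+d_u^-\le1/G$. Each of its heavy buckets has mass at least $1/(2s)-2\tau\ge1/(4s)$, and so
$$\min\{d_u^+,d_u^-\}\le\frac{2d_u^+d_u^-}{d_u^++d_u^-}\le8s\,d_u^+d_u^- .$$
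These minima sum to at most $8s/G\le\kappa$. The quantity minimized in step 1 is thus at most $\kappa+G\tau$. For the chosen map, the error on the heavy buckets is then at most $\kappa+2G\tau=2\kappa$.

*The remaining buckets.* Let $\nu$ be the restriction of $\mathcal D'$ to $\Lambda\cap\{c=-b\}$, and let $v=\nu(\mathcal X)$. The choice of $b$ gives $v\le1/2+\kappa$. Every point mass of $\nu$ is at most $1/(2s)+2\tau\le1/s$. By (4) and $\tau\le\eta$, step 2 finds a set $E$. For the set it finds, every $T$ of size at most $k$ that is disjoint from $E$ satisfies
$$|\nu(F_T)-v\rho^{|T|}|\le5\eta .$$

If step 3 returns $c$, we are done. Otherwise choose $I\subseteq I_j\setminus E$ of size $w_0$. In the following sums, $T$ ranges over the subsets of $I$ with $1\le|T|\le k$. As $k$ is even, Bonferroni's inequality gives
$$\nu(B_j)\ge\sum_T(-1)^{|T|-1}\nu(F_T)\ge v\sum_T(-1)^{|T|-1}\rho^{|T|}-5\eta(w+1)^k .$$

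The union of $w_0$ independent events of probability $\rho$ has probability $\beta$. Bonferroni's inequality of order $k+1$ therefore shows that the last sum is at least $\beta-\binom{w_0}{k+1}\rho^{k+1}\ge\beta-\kappa$. Hence $\nu(B_j)\ge v(\beta-\kappa)-\kappa$, and the error on $\Lambda$ is
$$v-\nu(B_j)\le v(1-\beta)+2\kappa\le\tfrac12(1-\beta)+3\kappa .$$
The total error is at most $\frac12(1-\beta)+5\kappa=\frac12-\gamma$. ∎

*Proof of Lemma 6.* Consider an idealized execution with one change. In round $j$, step 3 returns $g_j$ whenever none of $I_1,\dots,I_j$ passes its test.

The statistics asked by $\mathcal W$ depend only on public objects and on the answers. In the idealized execution, the at most $t$ sets $E$ of round $j$ are therefore determined by $c$, $S$, the public sets, the booster's coins and $I_1,\dots,I_{j-1}$. Given these, $I_j$ is a uniformly random $w$-subset of at least $N/2$ remaining indices. For each such $E$,
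$$\Pr[|I_j\cap E|>w_1]\le\binom w{w_1}\left(\frac{2kK}{N}\right)^{w_1}\le2^{-w_1}\le\frac{\kappa}{pt}.$$
By a union bound, the real and idealized executions agree with probability at least $1-\kappa$.

The idealized output depends on $c$ only through its values on $S\cup B_1\cup\dots\cup B_p$. On every other point it errs with probability $1/2$. Since $m/n\le\kappa$, its expected error is at least $\frac12((1-\rho)^{pw}-\kappa)$.

Put $z=(1-\beta)^p$. We have $w/w_0\le1+\kappa$ and $z-z^{1+\kappa}\le\kappa z\ln(1/z)\le\kappa$. Thus
$$(1-\rho)^{pw}\ge z^{1+\kappa}\ge z-\kappa\ge(1-2\gamma)^p-10p\kappa-\kappa .$$
The expected error of the real execution is therefore at least $\frac12(1-2\gamma)^p-5p\kappa-2\kappa$, which proves the lemma. ∎

## 4 Conclusion

We determined the best error achievable by $p$ rounds of boosting a statistical weak learner: it is $\frac12(1-2\gamma)^p$. For these learners, the $\gamma^{-1}$ rate in the lower bound of Karbasi and Larsen is the right one, and the $\gamma^{-2}$ rounds of classical boosting are unnecessary.

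Two questions remain. First, our polynomial time booster attains the optimal rate only when $\tau=\Omega(\gamma)$, and we do not know whether the same is possible for much smaller tolerances. Second, our sample complexity is polynomial but has not been optimized. It would be interesting to know whether $\gamma^{-1}$ rounds are compatible with the sample complexity of AdaBoost.

## A Random Sets Are Generic

**Lemma 7.** *The sets $F_1,\dots,F_N$ of Section 3 are generic with probability at least $1-\kappa$.*

*Proof.* Suppose that a measure $\nu$ witnesses that the sets are not generic. Take a maximal family of pairwise disjoint index sets $T$ of size at most $k$ that violate the inequality in (4). These sets are nonempty, since $T=\emptyset$ never violates it. If there were fewer than $K$ of them, their union would be a valid $E$.

Hence there are disjoint $T_1,\dots,T_K$ and signs $e_1,\dots,e_K\in\{-1,1\}$ such that
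$$\sum_x\nu(x)Z(x)>K\eta,\qquad\text{where } Z(x)=\sum_{i=1}^Ke_i\big(\mathbf 1[x\in F_{T_i}]-\rho^{|T_i|}\big).$$
Among the permitted measures, the left side is maximized by placing mass $1/s$ on each point of some set $U$ with $|U|\le s$. For that set, $\sum_{x\in U}Z(x)>sK\eta$.

For fixed $U$, index sets and signs, this is a sum of at most $sK$ independent mean-zero variables, each lying in an interval of length one. By Hoeffding's inequality, it exceeds $sK\eta$ with probability at most $e^{-2sK\eta^2}$.

There are at most $(n+1)^s\le\kappa^se^{sK\eta^2}$ choices of $U$, and at most $(2(N+1)^k)^K\le e^{sK\eta^2}$ choices of index sets and signs. A union bound gives probability at most $\kappa^s\le\kappa$. ∎
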